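# A short proof of the asymptotic expansion of location invariant Hill-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the asymptotic representation, asymptotic normality and bias cancellation for the tail index estimators of Li, Peng and Nadarajah (2008). After an affine change of the data, all the log-excesses have one expansion with a uniform error, and the ordinary law of large numbers and central limit theorem finish the argument. No second order uniform inequality is needed, and no case distinction on the second order parameter. One remainder term of the published representation is shown to be incorrect in general. The correct term is obtained under the original hypotheses, together with a necessary and sufficient condition for the published term, when nonzero, to be valid.

## 1. Introduction

This paper concerns the estimation of a positive extreme value index by statistics that are unchanged when the data are shifted or rescaled. Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$, and put $U(t)=F^{\leftarrow}(1-1/t)$. We write $f\in RV_\tau$ if $f$ is measurable, eventually of one sign, and $f(tx)/f(t)\to x^\tau$ as $t\to\infty$ for every $x>0$. The distribution is heavy tailed with index $\gamma$ if

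$$U\in RV_\gamma,\qquad \gamma>0. \tag{1.1}$$

The estimator of Hill (1975) depends on the location of the data. Fraga Alves (2001) removed this dependence by using two thresholds, whose ranks satisfy

$$k_0\to\infty,\qquad k_0/k\to0,\qquad k/n\to0. \tag{1.2}$$

Caeiro and Gomes (2002) reduced the bias by combining two powers of the log-excesses. Li, Peng and Nadarajah (2008) brought the two constructions together. They defined

$$M_n^{(\beta)}=\frac1{k_0}\sum_{i=0}^{k_0-1}\left(\ln\frac{X_{n-i,n}-X_{n-k,n}}{X_{n-k_0,n}-X_{n-k,n}}\right)^{\beta},\qquad \beta>0,$$

and, with $M_n^{(0)}=1$,

$$\widehat\gamma_n^{(\alpha)}=\frac{\Gamma(\alpha)}{M_n^{(\alpha-1)}}\left(\frac{M_n^{(2\alpha)}}{\Gamma(2\alpha+1)}\right)^{1/2},\qquad \alpha\ge1.$$

Their main result, Theorem 2.2, assumes the usual second order condition: for some $\rho<0$, $a(t)>0$ and $A\in RV_\rho$, and for each fixed $x>0$,

$$U(tx)-U(t)=a(t)\{D(x)+A(t)\Psi(x)+o(A(t))\},\qquad t\to\infty, \tag{1.3}$$

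where $D(x)=(x^\gamma-1)/\gamma$ and $\Psi(x)=\int_1^xu^{\gamma+\rho-1}\,du$.

Their proof, the only one known to us, starts from the weighted uniform inequality of Drees (1998), in the form of Theorem 2.3.6 of de Haan and Ferreira (2006). It transfers this inequality to logarithms and expands in two variables around the lower threshold, with $\gamma+\rho=0$ as a separate case. It concludes with the Cramér–Wold device and characteristic functions.

We use the invariance of the estimator instead. After an affine change, $U(t)=t^\gamma(1+h(t))$ with $h\in RV_\rho$, so that

$$U(sx)-U(t)=(sx)^\gamma\left\{1+h(sx)-\frac{U(t)}{s^\gamma}\,x^{-\gamma}\right\}. \tag{1.4}$$

The lower threshold enters through the single number $U(t)/s^\gamma$, which is needed only to first order. Since $\rho<0$, we have $h(sx)/h(s)\to x^\rho$ uniformly on the whole half-line $x\ge1$. Taking logarithms in (1.4) therefore expands all the log-excesses at once, without weights.

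The proof also reveals a necessary correction. The published remainder amounts to replacing $A(xn/k)$ by $x^\rho A(n/k)$ for $x$ as large as $k/k_0$, which regular variation does not justify. The published representation is false in general (Example 3.1). We prove the correct one with no added hypothesis and deduce from it when the published one holds. The normal limit and the bias cancellation are proved exactly as published.

Several ingredients are known. The reduction to exponential variables goes back to Rényi (1953) and is also used by Li et al. (2008). Real powers of unshifted log-excesses were studied by Gomes and Martins (2001), Segers (2001) and Kevei et al. (2020). Treating a random threshold as a deterministic shift is an idea of the PORT method of Araújo Santos et al. (2006). Representations of $U$ as a power plus a remainder are classical; see de Haan and Stadtmüller (1996), Fraga Alves et al. (2007) and, for the ratio form of the condition, Horst and Xu (2023, Corollary 3.4). We prove the version we need by the telescoping argument familiar from Bingham et al. (1987, Chapter 3), so no second order theory is quoted.

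Section 2 states the results. Section 3 gives two examples concerning the published remainder, and Section 4 contains the proofs.

## 2. The main results

Put

$$q_n=\left(\frac{k_0}{k}\right)^\gamma,\qquad \eta_n=\gamma q_n\int_1^{k/k_0}x^{\gamma-1}A(xn/k)\,dx,\qquad d_n=q_n+|\eta_n|.$$

The constants in the expansions are

$$c_\beta(r)=1-(1+r)^{-\beta},\qquad \sigma_\beta^2=\Gamma(2\beta+1)-\Gamma^2(\beta+1),$$

$$b_\alpha(r)=\tfrac12c_{2\alpha}(r)-c_{\alpha-1}(r)=(1+r)^{1-\alpha}-\tfrac12(1+r)^{-2\alpha}-\tfrac12$$

and

$$V_\alpha=\frac14\left\{\frac{\Gamma(4\alpha)}{\alpha\Gamma^2(2\alpha)}+\frac{4\Gamma(2\alpha-1)}{\Gamma^2(\alpha)}-\frac{2\Gamma(3\alpha)}{\alpha\Gamma(\alpha)\Gamma(2\alpha)}-1\right\}.$$

We begin with the power means.

**Theorem 2.1.** *Let $\beta>0$. Under (1.1) and (1.2), $M_n^{(\beta)}\to\gamma^\beta\Gamma(\beta+1)$ in probability. If (1.3) also holds, then*

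$$\frac{M_n^{(\beta)}}{\gamma^\beta\Gamma(\beta+1)}\stackrel d=1+\frac{\sigma_\beta P_n^{(\beta)}}{\Gamma(\beta+1)\sqrt{k_0}}+\frac{c_\beta(\gamma)q_n-c_\beta(-\rho)\eta_n}{\gamma}+o_P(d_n), \tag{2.1}$$

*where $P_n^{(\beta)}\xrightarrow{d}N(0,1)$.*

The main theorem treats the estimator itself.

**Theorem 2.2.** *Assume (1.1)–(1.3) and let $\alpha\ge1$. Then*

$$\widehat\gamma_n^{(\alpha)}\stackrel d=\gamma+\frac{\gamma\sqrt{V_\alpha}}{\sqrt{k_0}}T_n^{(\alpha)}+b_\alpha(\gamma)q_n-b_\alpha(-\rho)\eta_n+o_P\big(k_0^{-1/2}+q_n+|\eta_n|\big), \tag{2.2}$$

*where $T_n^{(\alpha)}\xrightarrow{d}N(0,1)$. If $\sqrt{k_0}\,q_n\to\lambda_1$ and $\sqrt{k_0}\,A(n/k)\to\lambda_2$ with both limits finite, then*

$$\sqrt{k_0}\,\big(\widehat\gamma_n^{(\alpha)}-\gamma\big)\xrightarrow{d}N\big(\lambda_1b_\alpha(\gamma),\,\gamma^2V_\alpha\big). \tag{2.3}$$

*Whatever the values of $\lambda_1$ and $\lambda_2$, this limit has mean zero when $\alpha$ equals*

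$$\alpha_0=\frac{\ln\big(1+\gamma+\sqrt{(1+\gamma)^2-1}\big)}{\ln(1+\gamma)}.$$

In our notation, the representation stated by Li et al. (2008) reads

$$\widehat\gamma_n^{(\alpha)}\stackrel d=\gamma+\frac{\gamma\sqrt{V_\alpha}}{\sqrt{k_0}}T_n+b_\alpha(\gamma)q_n-b_\alpha(-\rho)r_n(1+o_P(1))+o_P\big(k_0^{-1/2}+q_n\big) \tag{2.4}$$

for some asymptotically standard normal $T_n$, where

$$r_n=\begin{cases}\dfrac{\gamma}{\gamma+\rho}A(n/k)(k_0/k)^{-\rho},&\gamma+\rho\ne0,\\[2mm] \gamma A(n/k)\,q_n\ln(k/k_0),&\gamma+\rho=0.\end{cases}$$

Its validity is governed by the deterministic condition

$$\eta_n-r_n=o\big(k_0^{-1/2}+q_n+|r_n|\big). \tag{2.5}$$

**Corollary 2.1.** *Assume (1.1)–(1.3) and let $\alpha\ge1$.*

i. *Under (2.5), $\eta_n$ may be replaced by $r_n$ throughout (2.2). If $b_\alpha(-\rho)\ne0$, then (2.4) holds if and only if (2.5) holds.*

ii. *If $\gamma+\rho<0$, or if $A(n/k)=O(k_0^{-1/2}+q_n)$, then (2.4) and (2.5) both hold.*

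iii. *If $A(t)\sim ct^\rho$ with $c\neq0$, then (2.5) holds.*

Part ii covers the setting of (2.3). Part iii is the setting in which Li et al. (2008) optimize $k_0$, so the expansion they use for that purpose remains valid.

## 3. Examples

The first example shows that (2.4) does not follow from (1.1)–(1.3).

**Example 3.1.** Let $U(t)=t^2+t\ln t$. Then (1.3) holds with $\gamma=2$, $\rho=-1$, $a(t)=2t^2$ and $A(t)=(\ln t)/(2t)$. Take $k_0=\lfloor n^{2/3}\rfloor$ and $k=\lfloor n^{5/6}\rfloor$. Then $k_0^{-1/2}\sim q_n\sim n^{-1/3}$, while

$$\eta_n=\Big(\frac{k_0}{n}\Big)^2\int_{n/k}^{n/k_0}\ln u\,du\sim\frac{\ln n}{3n^{1/3}},\qquad r_n\sim\frac{\ln n}{6n^{1/3}}.$$

Since $b_1(1)=3/8$, Theorem 2.2 shows that $n^{1/3}(\widehat\gamma_n^{(1)}-2)/\ln n\to-1/8$ in probability. Formula (2.4) would give $-1/16$.

When $b_\alpha(-\rho)=0$, the product form in (2.4) also deletes the error $o_P(|r_n|)$. The second example shows that this error must be kept in general, even if $A$ is a pure power.

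**Example 3.2.** Since $b_2(1/2)>0$ and $b_2(1)=-1/32$, there is $p\in(1/2,1)$ with $b_2(p)=0$. Let $U(t)=t^2(1+t^{-p}+t^{-1})$. Then (1.3) holds with $\gamma=2$, $\rho=-p$, $a(t)=2t^2$ and $A(t)=(1-p/2)t^{-p}$. Take $k_0=\lfloor n^{3/4}\rfloor$ and $k=\lfloor n^{9/10}\rfloor$. We check at the end of Section 4 that $n^{1/4}(\widehat\gamma_n^{(2)}-2)\to1/32$ in probability. Formula (2.4) would give $0$.

## 4. Proofs

We use three first order facts about a function $f\in RV_\tau$ (Bingham et al. (1987), Theorem 1.5.2, Proposition 1.5.10 and Theorem 1.5.6).

- **(F1)** The convergence $f(tx)/f(t)\to x^\tau$ is uniform on compact subsets of $(0,\infty)$. If $\tau<0$, it is uniform on $[1,\infty)$.
- **(F2)** If $\tau<0$, then $\int_t^\infty f(u)\,du/u\sim-f(t)/\tau\to0$.
- **(F3)** Given $\varepsilon>0$, we have $|\ln\{f(tx)/f(t)\}-\tau\ln x|\le\varepsilon(1+\ln x)$ for all large $t$ and all $x\ge1$. This is used only for consistency without (1.3).

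We may take $X_j=U(Y_j)$, where the $Y_j$ are i.i.d. with $P(Y_j>y)=1/y$ for $y\ge1$. Put $S=Y_{n-k_0,n}$ and $L=Y_{n-k,n}$. Chebyshev's inequality for the uniform order statistics $1/S$ and $1/L$ gives $k_0S/n\to1$ and $kL/n\to1$ in probability.

By Rényi's representation, the $k_0$ values $Y_j$ exceeding $S$, listed in random order, are $Se^{E_1},\dots,Se^{E_{k_0}}$, where the $E_i$ are i.i.d. copies of a standard exponential variable $E$. Thus

$$M_n^{(\beta)}=\frac1{k_0}\sum_{i=1}^{k_0}\xi_i^\beta,\qquad \xi_i=\ln\frac{U(Se^{E_i})-U(L)}{U(S)-U(L)}\ge0.$$

All denominators that occur are positive with probability tending to one, and we work on that event.

By (F1), $A(xn/k)=A(n/k)(x^\rho+o(1))$ uniformly in $x\ge1$. Since $\Psi(y)=o(y^\gamma)$, this gives

$$\eta_n=A(n/k)\{\gamma q_n\Psi(k/k_0)+o(1)\}=o(A(n/k)). \tag{4.1}$$

In particular $d_n\to0$.

The first two lemmas supply the affine normalization.

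**Lemma 4.1.** *Let $B\in RV_\tau$, and let $G$ be an indefinite integral of $B(t)/t$ near infinity, chosen so that either $G(t)\to0$ or $|G(t)|\to\infty$. Then $G\in RV_\tau$.*

*Suppose also that $f(tx)-f(t)=o(B(t))$ for every $x>0$ and, in case $|G|\to\infty$, that $f$ is locally bounded near infinity. Then $f(t)=C+o(G(t))$ for a constant $C$.*

*Proof.* We may assume $B>0$. Integrating $B(tx)/t\sim x^\tau B(t)/t$ gives $G(tx)\sim x^\tau G(t)$. By (F1),

$$G(tx)-G(t)=B(t)\left\{\int_1^xu^{\tau-1}\,du+o(1)\right\}. \tag{4.2}$$

So for each $\varepsilon>0$ there is $t_\varepsilon$ such that

$$|f(2t)-f(t)|\le\varepsilon\{G(2t)-G(t)\},\qquad t\ge t_\varepsilon .$$

If $G\to\infty$, sum this over $t/2,t/4,\dots$ down to $[t_\varepsilon,2t_\varepsilon)$. We get $|f(t)|\le\varepsilon G(t)+O(1)$, and hence $f=o(G)$.

If $G\to0$, sum it over $t,2t,4t,\dots$. Then $C(t)=\lim_jf(2^jt)$ exists, and $|f(t)-C(t)|\le\varepsilon|G(t)|$ for $t\ge t_\varepsilon$. Here $B\to0$ by (4.2), so $C(tx)-C(t)=\lim_j\{f(2^jtx)-f(2^jt)\}=0$. Thus $C$ is constant. □

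**Lemma 4.2.** *Under (1.1)–(1.3) there are constants $c>0$ and $C$ such that*

$$U(t)/c-C=t^\gamma(1+h(t)),\qquad h\in RV_\rho,\qquad h(n/k_0)=\eta_n+o(d_n).$$

*Proof.* Compute $U(2tx)-U(tx)$ from (1.3) twice, with base point $tx$ and with base point $t$. Since $A(tx)\sim x^\rho A(t)$, we find

$$a(tx)\{D(2)+x^\rho A(t)\Psi(2)+o(A(t))\}=x^\gamma a(t)\{D(2)+x^\rho A(t)\Psi(2)+o(A(t))\}.$$

Hence $f(t)=\ln(t^{-\gamma}a(t))$ satisfies $f(tx)-f(t)=o(A(t))$. Lemma 4.1 with $B=A$, together with (F2), gives $a(t)=c\gamma t^\gamma\{1+o(A(t))\}$ for some $c>0$.

Now take $B(t)=\gamma t^\gamma A(t)$, with $G$ as in Lemma 4.1. Condition (1.3) becomes

$$\{U(tx)-U(t)\}/c=(tx)^\gamma-t^\gamma+B(t)\{\Psi(x)+o(1)\}.$$

By (4.2), Lemma 4.1 applies to $f(t)=U(t)/c-t^\gamma-G(t)$, which is locally bounded because $U$ is monotone. This gives the representation, with $h(t)\sim t^{-\gamma}G(t)\in RV_\rho$. Finally, for $s=n/k_0$ and $t=n/k$, the definition of $\eta_n$ gives

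$$s^{-\gamma}G(s)=\eta_n+q_n\,t^{-\gamma}G(t)=\eta_n+o(q_n).\qquad\square$$

The third lemma passes from the log-excesses to their powers. It includes $\beta<1$, where the derivative of $x^\beta$ is unbounded. This range is needed for $1<\alpha<2$.

**Lemma 4.3.** *Let $\beta>0$. If $\max_i|\xi_i-\gamma E_i|=O_P(d_n)$, then*

$$\frac1{k_0}\sum_i\xi_i^\beta=\frac1{k_0}\sum_i\left\{(\gamma E_i)^\beta+\beta(\gamma E_i)^{\beta-1}(\xi_i-\gamma E_i)\right\}+o_P(d_n).$$

*Proof.* For $x>0$ and $0<\varepsilon\le1$ put

$$\omega_\varepsilon(x)=\sup\left\{\left|\frac{y^\beta-x^\beta}{y-x}-\beta x^{\beta-1}\right|:\ y\ge0,\ 0<|y-x|\le\varepsilon\right\}.$$

The difference quotient and the derivative both lie in $[0,x^{\beta-1}]$ if $\beta\le1$, by concavity. They both lie in $[0,\beta(x+1)^{\beta-1}]$ if $\beta>1$. So $\mathbb E\,\omega_\varepsilon(\gamma E)\to0$ as $\varepsilon\to0$, by dominated convergence.

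Take $\varepsilon=\sqrt{d_n}$. With probability tending to one, the error in the asserted formula is at most

$$\max_i|\xi_i-\gamma E_i|\cdot\frac1{k_0}\sum_i\omega_\varepsilon(\gamma E_i).$$

This is $o_P(d_n)$ by Markov's inequality. □

*Proof of Theorem 2.1.* Assume (1.3). The $\xi_i$ do not change when $U$ is replaced by $U/c-C$, so we may suppose that $U(t)=t^\gamma(1+h(t))$ as in Lemma 4.2. Then

$$U(L)/S^\gamma=(L/S)^\gamma(1+h(L))=q_n(1+o_P(1)).$$

By (F1), uniformly in $x\ge1$,

$$h(Sx)=h(S)(x^\rho+o_P(1))=h(n/k_0)(x^\rho+o_P(1))=\eta_nx^\rho+o_P(d_n).$$

Taking logarithms in (1.4), we obtain, still uniformly in $x\ge1$,

$$\ln\{U(Sx)-U(L)\}=\gamma\ln(Sx)+\eta_nx^\rho-q_nx^{-\gamma}+o_P(d_n).$$

Subtract the value at $x=1$ from the value at $x=e^{E_i}$. Uniformly in $i\le k_0$,

$$\xi_i=\gamma E_i+q_n(1-e^{-\gamma E_i})-\eta_n(1-e^{\rho E_i})+o_P(d_n). \tag{4.3}$$

Insert (4.3) in Lemma 4.3. We have $\mathbb E\,E^{\beta-1}<\infty$ and $\beta\,\mathbb E[E^{\beta-1}(1-e^{-rE})]=\Gamma(\beta+1)c_\beta(r)$ for $r>0$. The law of large numbers therefore gives

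$$N_\beta:=\frac{M_n^{(\beta)}}{\gamma^\beta\Gamma(\beta+1)}=\frac1{k_0}\sum_i\frac{E_i^\beta}{\Gamma(\beta+1)}+\frac{c_\beta(\gamma)q_n-c_\beta(-\rho)\eta_n}{\gamma}+o_P(d_n). \tag{4.4}$$

As $E^\beta$ has mean $\Gamma(\beta+1)$ and variance $\sigma_\beta^2$, the central limit theorem yields (2.1).

Now assume only (1.1) and (1.2). By (F3), $U(L)/U(S)\to0$ in probability. So, with probability tending to one,

$$0\le\xi_i-\ln\frac{U(Se^{E_i})}{U(S)}\le-\ln\left(1-\frac{U(L)}{U(S)}\right)=o_P(1).$$

By (F3) again, $|\xi_i-\gamma E_i|\le2\varepsilon(1+E_i)$ for all $i$ with probability tending to one. On this event $M_n^{(\beta)}$ lies between the two averages of $\{\gamma E_i\pm2\varepsilon(1+E_i)\}_+^\beta$. Apply the law of large numbers and let $\varepsilon\to0$ to obtain consistency. □

*Proof of Theorem 2.2.* Relation (4.4) holds for each $\beta>0$ with the same $E_i$, and it is trivial for $\beta=0$. It shows that $N_\beta-1=O_P(k_0^{-1/2}+d_n)$. Hence

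$$\begin{aligned}\widehat\gamma_n^{(\alpha)}=\gamma\frac{N_{2\alpha}^{1/2}}{N_{\alpha-1}}&=\gamma+\frac\gamma2(N_{2\alpha}-1)-\gamma(N_{\alpha-1}-1)+o_P(k_0^{-1/2}+d_n)\\&=\gamma+\frac{\gamma}{k_0}\sum_iZ_i+b_\alpha(\gamma)q_n-b_\alpha(-\rho)\eta_n+o_P(k_0^{-1/2}+d_n),\end{aligned}$$

where

$$Z_i=\frac{E_i^{2\alpha}}{2\Gamma(2\alpha+1)}-\frac{E_i^{\alpha-1}}{\Gamma(\alpha)}+\frac12 .$$

The $Z_i$ are i.i.d. and nonconstant, with mean zero and variance

$$\frac{\Gamma(4\alpha+1)}{4\Gamma^2(2\alpha+1)}+\frac{\Gamma(2\alpha-1)}{\Gamma^2(\alpha)}-\frac{\Gamma(3\alpha)}{\Gamma(\alpha)\Gamma(2\alpha+1)}-\frac14=V_\alpha .$$

The central limit theorem gives (2.2) with $T_n^{(\alpha)}=(k_0V_\alpha)^{-1/2}\sum_iZ_i$. If $\sqrt{k_0}A(n/k)\to\lambda_2$, then $\sqrt{k_0}\,\eta_n\to0$ by (4.1), and (2.3) follows.

Finally, with $w=(1+\gamma)^\alpha$,

$$b_\alpha(\gamma)=-\frac{w^2-2(1+\gamma)w+1}{2w^2}.$$

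This vanishes at $w=1+\gamma+\sqrt{(1+\gamma)^2-1}$, that is, at $\alpha=\alpha_0>1$. □

The remaining arguments serve only for the comparison with (2.4).

*Proof of Corollary 2.1.* (i). Substituting (2.5) in (2.2) proves the first assertion. If $b_\alpha(-\rho)\ne0$, the resulting formula is (2.4).

Conversely, suppose that $b_\alpha(-\rho)\neq0$ and that (2.4) holds. Put $e_n=k_0^{-1/2}+q_n+|r_n|$ and $w_n=e_n+|\eta_n|$. Consider any subsequence along which the bounded sequences $k_0^{-1/2}/w_n$, $\eta_n/w_n$ and $r_n/w_n$ converge. Along it, $(\widehat\gamma_n^{(\alpha)}-\gamma-b_\alpha(\gamma)q_n)/w_n$ has a normal limit, possibly degenerate. Its mean is $-b_\alpha(-\rho)\lim\eta_n/w_n$ by (2.2), and $-b_\alpha(-\rho)\lim r_n/w_n$ by (2.4). Hence $\eta_n-r_n=o(w_n)$. Since $w_n\le2e_n+|\eta_n-r_n|$, (2.5) follows.

(ii). It suffices to show that $\eta_n$ and $r_n$ are both $o(k_0^{-1/2}+q_n)$. If $\gamma+\rho<0$, both are $O(q_n|A(n/k)|)$, by (F2) and the definitions. In every case both are $o(A(n/k))$, by (4.1) and the definition of $r_n$, and this settles the second alternative.

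(iii). Here $A(xn/k)\sim x^\rho A(n/k)$ uniformly in $x\ge1$. So

$$\eta_n\sim\gamma q_nA(n/k)\Psi(k/k_0)=r_n+o(q_n).\qquad\square$$

*Proof of the limit in Example 3.2.* Here $h(t)=t^{-p}+t^{-1}$ and $S/n^{1/4}\to1$ in probability. The quantities $q_n$, $k_0^{-1/2}$ and $S^{-2p}$ are all $o_P(n^{-1/4})$. From (1.4) and $\ln(1+u)=u+O(u^2)$ we get, uniformly in $i$,

$$\xi_i=2E_i-S^{-p}(1-e^{-pE_i})-S^{-1}(1-e^{-E_i})+o_P(n^{-1/4}).$$

For $\beta=1$ and $\beta=4$, expand $\xi_i^\beta$ by the binomial theorem. Replacing each average by its mean costs $O_P(k_0^{-1/2})$, so

$$N_\beta=1-\tfrac12\{c_\beta(p)S^{-p}+c_\beta(1)S^{-1}\}+o_P(n^{-1/4}).$$

Therefore

$$\widehat\gamma_n^{(2)}=\frac{2N_4^{1/2}}{N_1}=2-b_2(p)S^{-p}-b_2(1)S^{-1}+o_P(n^{-1/4})=2+\frac{n^{-1/4}}{32}+o_P(n^{-1/4}).\qquad\square$$
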